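\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eins}{\boldsymbol{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rP}{\mathrm{P}}
\newcommand{\rD}{\mathrm{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\fE}{f_{\mathrm{D},\mathrm{E}}}
\newcommand{\fH}{f_{\mathrm{D},H}}

\title{Histogram Transform Ensembles for Regression:\\ An Elementary Proof of the Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Hang, Lin, Liu and Wen on the benefit of ensembles of na\"ive histogram transforms (NHT). For a regression function in $C^{1,\alpha}$, the theorem says that a jointly fitted ensemble attains the rate $n^{-2(1+\alpha)/(4(1+\alpha)+d)}$ for the least squares loss restricted to the interior, whereas a single histogram has excess risk at least of order $n^{-2/(2+d)}$. First, we bound the sample error by expanding a square, after which only two partitions appear at a time and the variance of a sample mean suffices. No VC dimension, entropy bound, Rademacher average or peeling is needed. Second, we bound the approximation error by evaluating the regression function at the cell centers. This works for every input distribution, and it extends to the unrestricted loss when the regression function stays strictly below the coefficient bound in absolute value on the boundary. Finally, we obtain the lower bound by comparing two nearby points and counting the samples in one cell.
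\end{abstract}

\section{Introduction}

A common way to make regression feasible on a large data set is to cut the input space into cells and fit a simple model on each. The resulting predictor jumps at the cell boundaries, and the jumps prevent it from exploiting smoothness. Averaging over many random partitions is an old remedy. It underlies the averaged shifted histogram of \citet{Scott85}, and its effect on convergence rates has been worked out for purely random forests \citep{AG14} and Mondrian forests \citep{MGS20}.

\citet{HLLW19}, henceforth HLLW, generate the partitions by rotating, stretching and shifting a grid. Their main theorem separates ensembles from single estimators in the H\"older space $C^{1,\alpha}$. The ensemble in that theorem is not an average of separately fitted histograms. The values on all cells of all partitions are chosen in one constrained least squares problem, so the explicit formulas used for forests are not available. HLLW therefore bound the VC dimension of the histogram class, then its covering numbers, then the entropy of its convex hull, and then local Rademacher averages. They finish by adapting the peeling argument behind an oracle inequality of \citet{SC08}.

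We show that this whole chain can be left out. \emph{(i)} The squared loss of an average of histograms is an average of products of two residuals. Each product is controlled by three sample means on each cell of the overlay of two grids, and for bin width $h$ the overlay has only $O(h^{-d})$ cells. This gives a sample error of order $(nh^d)^{-1/2}$ for any ensemble size, which is exactly what the theorem needs. \emph{(ii)} The center of the random cell containing $x$ has mean $x$. Values at the centers therefore approximate the target with squared bias $O(h^{2+2\alpha})$. \emph{(iii)} Two points at distance a small multiple of $h$ share a cell with probability at least $1/2$, which forces an error of order $h^2$ on a single histogram. The only outside result we use is the bounded differences inequality, and only to pass from expectation to probability.

Section~\ref{sec:method} defines the estimators. Section~\ref{sec:results} states the two bounds and relates them to earlier work. Section~\ref{sec:error} breaks them into error estimates, which are proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} concludes. The separate results of HLLW on $C^{0,\alpha}$ and on kernel regressors are not treated here.

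\section{Methodology}\label{sec:method}

\subsection{Preliminaries}

Let $B_R:=[-R,R]^d$ and let $\rP$ be a distribution on $B_R\times[-M,M]$ with marginal $\rP_X$ and regression function $f(x):=\E(Y\mid X=x)$. The sample $D=((X_i,Y_i))_{i=1}^n$ has law $\rP^n$ and empirical measure $\rD$. We write $\|\cdot\|$ for the Euclidean norm, $u_+:=\max\{u,0\}$, and $\lesssim$ for an inequality up to a factor independent of $n$.

For a Borel set $W\subset B_R$, the least squares loss restricted to $W$ has risk and empirical risk
\[
\cR_{W,\rP}(g):=\int\eins_W(x)(y-g(x))^2\,d\rP,\qquad
\cR_{W,\rD}(g):=\int\eins_W(x)(y-g(x))^2\,d\rD .
\]
The excess risk is
\[
\cE_W(g):=\cR_{W,\rP}(g)-\cR_{W,\rP}(f)=\int_W(g-f)^2\,d\rP_X .
\]
The choice $W=B_R$ gives the unrestricted loss.

\subsection{Histogram Transform}

A histogram transform is a map $H(x):=QSx+b$, where $Q$ is a rotation, $S=\mathrm{diag}(h_1^{-1},\dots,h_d^{-1})$ has bin widths $h_i>0$, and $b\in[0,1]^d$. Its cells are the sets $H^{-1}(k+[0,1)^d)$ with $k\in\mathbb{Z}^d$. The cell containing $x$ has center
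\[
z_H(x):=H^{-1}\bigl(\lfloor H(x)\rfloor+(\tfrac12,\dots,\tfrac12)\bigr),
\]
where the floor is taken coordinatewise. Let $\cF_H$ be the set of functions $B_R\to[-M,M]$ that are constant on each cell.

\subsection{Histogram Transform Ensembles for Regression}

Given transforms $H_1,\dots,H_T$, the ensemble NHT for the loss restricted to $W$ is any measurable choice of
\begin{equation}\label{eq:estimator}
\fE\in\operatorname*{arg\,min}_{g\in\cF^T}\cR_{W,\rD}(g),\qquad
\cF^T:=\Bigl\{\frac1T\sum_{t=1}^Tg_t: g_t\in\cF_{H_t}\Bigr\}.
\end{equation}
HLLW add a penalty $\lambda\underline{h}_0^{-2d}$, where $\underline{h}_0$ is the lower bound on the bin widths. Their theorem prescribes the widths, so the penalty is a constant and \eqref{eq:estimator} is their estimator for every $\lambda$. Remark~\ref{rem:penalty} shows that the penalty may also be allowed to select $\underline{h}_0$.

The single NHT $\fH$ equals, on each cell of $H$, the mean of the responses observed in that cell, and $0$ if there are none. It solves \eqref{eq:estimator} for $T=1$ and $W=B_R$.

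\section{Theoretical Results and Statements}\label{sec:results}

\subsection{Fundamental Assumptions}

The following two assumptions are in force throughout.

\begin{assumption}
The function $f:B_R\to[-M,M]$ lies in $C^{1,\alpha}$ for some $\alpha\in(0,1]$. That is, for some $c_L>0$ and all $x,x'\in B_R$, we have $\|\nabla f(x)\|\le c_L$ and $\|\nabla f(x)-\nabla f(x')\|\le c_L\|x-x'\|^\alpha$.
\end{assumption}

Integration along the segment from $x$ to $x'$ then gives
\begin{equation}\label{eq:taylor}
|f(x')-f(x)|\le c_L\|x'-x\|,\qquad
|f(x')-f(x)-\nabla f(x)\cdot(x'-x)|\le c_L\|x'-x\|^{1+\alpha}.
\end{equation}

\begin{assumption}
All bin widths lie in $[c_0h,h]$, where $h\in(0,1]$ and the constant $c_0\in(0,1]$ does not depend on $n$. The shifts $b_1,\dots,b_T$ are independent, uniform on $[0,1]^d$, and independent of the matrices $(Q_t,S_t)_{t=1}^T$. The transforms are independent of the sample.
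\end{assumption}

Our $h$ is the $\overline{h}_0$ of HLLW. The joint law of the matrices is arbitrary, so uniform rotations with shared or independent log-uniform stretchings are included. We write $\E_H$ for the expectation over all transforms and put
\[
r:=\sqrt d\,h,\qquad B^\circ:=[-R+r,R-r]^d .
\]
Since $(QS)^{-1}$ has operator norm at most $h$, every cell has diameter at most $r$. Its volume $\prod_ih_i$ lies between $(c_0h)^d$ and $h^d$.

\subsection{Upper Bound of Convergence Rates for Ensemble NHT}\label{sec:upper}

\begin{theorem}\label{thm:upper}
Let
\[
h=n^{-\frac{1}{2(1+\alpha)(2-\delta)+d}},\qquad
T\ge\Bigl\lfloor n^{\frac{2\alpha}{2(1+\alpha)(2-\delta)+d}}\Bigr\rfloor,
\qquad\text{where } 0\le\delta\le\min\{1,(h/R)^d\}.
\]
Suppose that one of the following holds:
\begin{itemize}
\item[(i)] $W\subset B^\circ$;
\item[(ii)] $W=B_R$ and $\eta:=M-\max_{\partial B_R}|f|$ is positive;
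\item[(iii)] $W=B_R$, $\rP_X$ is uniform on $B_R$, and $\alpha\le1/2$.
\end{itemize}
Then for every $\tau>0$, with probability $\rP^n$ at least $1-e^{-\tau}$,
\[
\E_H\,\cE_W(\fE)\le c\,\bigl(1+\sqrt{\tau h^d}\bigr)\,
n^{-\frac{2(1+\alpha)}{2(1+\alpha)(2-\delta)+d}} .
\]
The constant $c$ depends only on $d,R,M,c_L,c_0$ and, in case (ii), on $\eta$.
\end{theorem}

The theorem in Section 3.3.1 of HLLW takes $\rP_X$ uniform, restricts the loss to $B^+:=[r,R-r]^d\subset B^\circ$, and uses $\delta=1/(8(c_dR/\underline{h}_0)^d+1)$ with a constant $c_d>1$. This $\delta$ is admissible because $\underline{h}_0\le h$. Case (i) with $W=B^+$ thus gives their bound with their parameters, and without the uniformity assumption. The choice $\delta=0$ gives the rate $n^{-2(1+\alpha)/(4(1+\alpha)+d)}$.

\begin{remark}[Which loss is minimized]\label{rem:loss}
HLLW derive their bound from an oracle inequality in which the same loss is minimized and evaluated. This is the setting of case (i). Their statement can also be read as fitting on $B_R$ and evaluating on $B^+$. Since $\cE_{B^+}\le\cE_{B_R}$, cases (ii) and (iii) prove that version as well, unless $\alpha>1/2$ and $|f|$ attains the coefficient bound $M$ on $\partial B_R$. We make no claim about the unrestricted fit in this exceptional situation. The argument of HLLW does not cover it either, because their approximation bound is confined to $B^+$. The exception disappears if $M$ is replaced by any larger number.
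\end{remark}

\subsection{Lower Bound of Convergence Rates for Single NHT}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\rP_X$ be uniform on $B_R$ and $Y=f(X)+\varepsilon$, where $\varepsilon$ is independent of $X$ with mean $0$ and variance $\sigma^2<\infty$. Fix $\underline{c}_f>0$ and let $\mathcal{A}_f:=\{x\in B_R:\|\nabla f(x)\|_\infty\ge\underline{c}_f\}$. If $n^{-1/d}\le h\le R/(2\sqrt d)$, then
\[
\E\,\cE_{B_R}(\fH)\ge c'\Bigl(\rP_X(\mathcal{A}_f)\,h^2+\frac{\sigma^2}{nh^d}\Bigr),
\]
where the expectation is over $D$ and $H$, and $c'>0$ depends only on $d,R,c_0,c_L,\alpha,\underline{c}_f$. For $h=n^{-1/(2+d)}$ the right side equals $c'(\rP_X(\mathcal{A}_f)+\sigma^2)\,n^{-2/(2+d)}$.
\end{theorem}

The last assertion is the theorem in Section 3.3.2 of HLLW, whose proof also takes $\rP_X$ uniform. The exponent $2(1+\alpha)/(4(1+\alpha)+d)$ is at least $2/(2+d)$ exactly when $d\ge2(1+\alpha)/\alpha$, which is their threshold. Above it, the ensemble is faster by a power of $n$.

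If $\sigma>0$, then $f(X)^2+\sigma^2=\E(Y^2\mid X)\le M^2$, so $\eta>0$ by continuity and case (ii) of Theorem~\ref{thm:upper} applies. The separation then holds with both estimators fitted and evaluated on the whole cube.

\subsection{Comments and Discussions}

The ingredients of the proof are classical. Our contribution is to observe that they suffice for this theorem.

For the sample error, treating the squared risk of a convex combination through pairwise products is familiar from convex aggregation \citep{JN00}. The Cauchy--Schwarz step over the cells is the usual $L_1$ estimate for histograms \citep{DG85}. A bound of the same order also follows from symmetrization, contraction and the invariance of Rademacher averages under convex hulls \citep{BM02}. Counting the cells of the overlay makes these tools unnecessary.

For the approximation error, the split into a squared bias and a variance divided by $T$ appears in \citet{AG14} and in HLLW. That a uniform shift makes the rounding error uniform is the principle of dithering \citep{Sch64}, and HLLW use it too. Both \citet{AG14} and HLLW work with cell averages of $f$, which depend on $\rP_X$. A least squares fit may be compared with any member of its class, so we are free to use center values instead. The variance part of Theorem~\ref{thm:lower} is a condensed form of the standard argument found in these two papers.

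For separately fitted trees, \citet{AG14} in dimension one and \citet{MGS20} in all dimensions obtain minimax rates, which are faster than the rate above. Those results do not apply to \eqref{eq:estimator}. Indeed, \citet{Mah26} shows for ridge regression on random trees that joint and separate fits can have different rates. \citet{CHYL20} prove a similar separation for boosted histogram transforms, and \citet{Hang21} continues that study with entropy numbers and peeling. We know of no earlier elementary treatment of the estimator \eqref{eq:estimator}.

\section{Error Analysis}\label{sec:error}

Let $\Delta:=\sup_{g\in\cF^T}|\cR_{W,\rD}(g)-\cR_{W,\rP}(g)|$. It is measurable, since the supremum may be taken over rational cell values. Every $g\in\cF^T$ satisfies $\cR_{W,\rD}(\fE)\le\cR_{W,\rD}(g)$, and hence
\begin{equation}\label{eq:decomp}
\cE_W(\fE)\le\cE_W(g)+2\Delta .
\end{equation}
We bound the two terms on the right in turn.

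\subsection{Bounding the Approximation Error for Ensemble NHT}\label{sec:approx}

\begin{proposition}\label{prop:approx}
Put $a:=c_L^2(r^{2+2\alpha}+r^2/T)$.
\begin{itemize}
\item[(a)] There is a $g\in\cF^T$, not depending on $D$, with $\E_H\cE_{B^\circ}(g)\le a$.
\item[(b)] There is a $g\in\cF^T$, not depending on $D$, with
\[
\E_H\cE_{B_R}(g)\le2a+2(c_Lr-\eta)_+^2\,\rP_X(B_R\setminus B^\circ),
\qquad \eta=M-\max_{\partial B_R}|f|\ge0 .
\]
\end{itemize}
\end{proposition}

Part (b) is needed only for the unrestricted loss.

\subsection{Bounding the Sample Error for Ensemble NHT}\label{sec:sample}

\begin{proposition}\label{prop:sample}
Put $N:=\bigl(6\sqrt d\,(R+\sqrt d)/c_0^2\bigr)^d\,h^{-d}$. For every $W$, every $T$ and all fixed transforms $H_1,\dots,H_T$,
\[
\E_{D\sim\rP^n}\Delta\le4M^2\sqrt{N/n}.
\]
\end{proposition}

The rate in Theorem~\ref{thm:upper} comes from balancing $h^{2+2\alpha}$ against $(nh^d)^{-1/2}$.

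\section{Proofs}\label{sec:proofs}

\subsection{Proofs Related to Section \ref{sec:approx}}

\begin{proof}[Proof of Proposition \ref{prop:approx}]
Condition on the matrices $(Q_t,S_t)_{t=1}^T$, fix $x\in B_R$, and write $z_t:=z_{H_t}(x)$. The fractional part of $H_t(x)$ is uniform on $[0,1)^d$, so $Q_tS_t(z_t-x)$ is uniform on $[-\frac12,\frac12]^d$. Thus the $z_t$ are independent, with
\begin{equation}\label{eq:center}
\E z_t=x,\qquad\|z_t-x\|\le r/2 .
\end{equation}

(a) On each cell of $H_t$, let $g_t$ be the value of $f$ at the center, or $0$ if the center lies outside $B_R$. Then $g:=\frac1T\sum_tg_t\in\cF^T$. For $x\in B^\circ$ we have $z_t\in B_R$. By \eqref{eq:taylor} and \eqref{eq:center}, the independent variables $U_t:=f(z_t)-f(x)$ satisfy
\begin{equation}\label{eq:U}
|U_t|\le c_Lr,\qquad
|\E U_t|=\bigl|\E\bigl(U_t-\nabla f(x)\cdot(z_t-x)\bigr)\bigr|\le c_Lr^{1+\alpha}.
\end{equation}
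Their average $g(x)-f(x)$ therefore has squared mean at most $c_L^2r^{2+2\alpha}$ and variance at most $c_L^2r^2/T$. Integrating over $x\in B^\circ$ and over the matrices proves (a).

(b) For $z\in\mathbb{R}^d$, let $p$ be the point of $B_R$ nearest to $z$, and extend $f$ by $F(z):=f(p)+\nabla f(p)\cdot(z-p)$. For $x\in B_R$, both $\|p-x\|$ and $\|z-p\|$ are at most $\|z-x\|$. Hence $|F(z)-f(x)|\le2c_L\|z-x\|$, and
\begin{align*}
&|F(z)-f(x)-\nabla f(x)\cdot(z-x)|\\
&\quad\le|f(p)-f(x)-\nabla f(x)\cdot(p-x)|+|(\nabla f(p)-\nabla f(x))\cdot(z-p)|
\le2c_L\|z-x\|^{1+\alpha}.
\end{align*}
So \eqref{eq:U} holds for $U_t:=F(z_t)-f(x)$ at every $x\in B_R$, and again $\E(\frac1T\sum_tU_t)^2\le a$.

Let $g_t(x)$ be $F(z_t)$ clipped to $[-M,M]$, so that $g:=\frac1T\sum_tg_t\in\cF^T$. Clipping has an effect only if $z_t\notin B_R$. In that case $x\notin B^\circ$ and the point nearest to $z_t$ lies on $\partial B_R$, so $|F(z_t)|\le M-\eta+c_Lr$. Therefore
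\[
|g(x)-f(x)|\le\Bigl|\frac1T\sum_{t=1}^TU_t\Bigr|+(c_Lr-\eta)_+\,\eins_{B_R\setminus B^\circ}(x).
\]
Squaring and integrating proves (b).
\end{proof}

\subsection{Proofs Related to Section \ref{sec:sample}}

\begin{proof}[Proof of Proposition \ref{prop:sample}]
Let $\pi_{st}$ be the partition of $W$ into the nonempty sets $W\cap A\cap A'$, where $A$ is a cell of $H_s$ and $A'$ is a cell of $H_t$. The cells of one transform that meet a cube of side $\ell$ lie in a cube of side $\ell+2r$. Comparing volumes, there are at most $((\ell+2r)/(c_0h))^d$ of them. Apply this to $B_R$, and then to each cell $A$, which lies in a cube of side $r$. This gives
\[
|\pi_{st}|\le\Bigl(\frac{2R+2r}{c_0h}\Bigr)^d\Bigl(\frac{3r}{c_0h}\Bigr)^d\le N .
\]

For $g=\frac1T\sum_tg_t\in\cF^T$ we have
\[
(y-g(x))^2=\frac1{T^2}\sum_{s,t=1}^T(y-g_s(x))(y-g_t(x)).
\]
For $x$ in a set $C\in\pi_{st}$, the summand equals $y^2-(u+v)y+uv$ with constants $u,v\in[-M,M]$. Writing $\xi_{C,k}:=\bigl|\int\eins_C(x)(y/M)^k\,d(\rD-\rP)\bigr|$, which does not depend on $g$, we obtain
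\[
\Delta\le\frac{M^2}{T^2}\sum_{s,t=1}^T\ \sum_{C\in\pi_{st}}\bigl(\xi_{C,2}+2\xi_{C,1}+\xi_{C,0}\bigr).
\]
Each $\xi_{C,k}$ is the absolute error of a mean of $n$ i.i.d.\ variables with second moment at most $\rP_X(C)$, so $\E\xi_{C,k}\le\sqrt{\rP_X(C)/n}$. Finally, $\sum_{C\in\pi_{st}}\sqrt{\rP_X(C)}\le\sqrt N$ by the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Proofs Related to Section \ref{sec:upper}}

We use the bounded differences inequality \citep{McD89}. If a function $\Phi$ of $n$ independent variables changes by at most $\gamma/n$ when one variable is changed, then for all $u>0$,
\begin{equation}\label{eq:mcd}
\mathbb{P}\bigl(\Phi>\E\Phi+\gamma u/\sqrt n\bigr)\le e^{-2u^2}.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
The loss of any $g\in\cF^T$ lies in $[0,4M^2]$, so \eqref{eq:mcd} applies to $\Phi(D):=\E_H\Delta$ with $\gamma=4M^2$. Take $g$ from Proposition~\ref{prop:approx} and apply $\E_H$ to \eqref{eq:decomp}. By Proposition~\ref{prop:sample}, with probability at least $1-e^{-\tau}$,
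\begin{equation}\label{eq:oracle}
\E_H\cE_W(\fE)\le\E_H\cE_W(g)+8M^2\,\frac{\sqrt N+\sqrt\tau}{\sqrt n}.
\end{equation}

Put $\beta:=1+\alpha$, so that the claimed rate is $h^{2\beta}$. Since $T\ge\lfloor h^{-2\alpha}\rfloor\ge h^{-2\alpha}/2$, we have $a\lesssim h^{2\beta}$. In case (ii), $(c_Lr-\eta)_+\le(c_Lr)^2/\eta$, so the boundary term in Proposition~\ref{prop:approx}(b) is $O(h^4)$. In case (iii), $\rP_X(B_R\setminus B^\circ)\le dr/R$, so it is $O(h^3)$, and $2\beta\le3$. In all three cases, $\E_H\cE_W(g)\lesssim h^{2\beta}$.

The last term of \eqref{eq:oracle} is at most a constant times $(1+\sqrt{\tau h^d})(nh^d)^{-1/2}$. By the choice of $h$,
\[
(nh^d)^{-1/2}=h^{2\beta}\,e^{\beta\delta\log(1/h)}\le h^{2\beta}\,e^{2R^{-d}},
\]
because $\beta\le2$, $\delta\le(h/R)^d$ and $h^d\log(1/h)\le1$.
\end{proof}

\begin{remark}\label{rem:penalty}
Suppose that $\lambda\underline{h}_0^{-2d}+\cR_{W,\rD}(g)$ is also minimized over $K$ candidates $\underline{h}_0\in[c_0h,h]$, each with its own $T$ transforms and its own deviation $\Delta_k$. The largest candidate has the smallest penalty. Hence \eqref{eq:decomp} holds for every $g$ in its class, with $\max_k\Delta_k$ in place of $\Delta$. For fixed transforms, \eqref{eq:mcd} and a union bound show that this maximum exceeds $4M^2(\sqrt N+\sqrt{\log K}+u)/\sqrt n$ with probability at most $e^{-2u^2}$. Its mean is thus at most $4M^2(\sqrt N+\sqrt{\log K}+1)/\sqrt n$. The proof above now gives Theorem~\ref{thm:upper} for every $\lambda\ge0$ and every $K\le\exp(h^{-d})$.
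\end{remark}

\subsection{Proofs Related to Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m(x):=\E(\fH(x)-f(x))^2$ for $x\in B_R$, and $m(x):=0$ elsewhere. We bound $\int m\,d\rP_X=\E\,\cE_{B_R}(\fH)$ from below in two ways. Averaging the two bounds gives the theorem.

\emph{Two nearby points.} Let $\kappa:=\min\{c_0/(2\sqrt d),(\underline{c}_f/(2c_L))^{1/\alpha}\}$ and $V:=\{\pm\kappa he_i:1\le i\le d\}$, where the $e_i$ are the coordinate vectors. For $x\in\mathcal{A}_f$, choose $i$ with $|\partial_if(x)|\ge\underline{c}_f$. Since $\kappa h\le R$, one of the vectors $v=\pm\kappa he_i$ satisfies $x+v\in B_R$. By \eqref{eq:taylor},
\[
|f(x+v)-f(x)|\ge\underline{c}_f\kappa h-c_L(\kappa h)^{1+\alpha}\ge\underline{c}_f\kappa h/2 .
\]
Given $Q$ and $S$, the $j$-th coordinates of $\lfloor H(x)\rfloor$ and $\lfloor H(x+v)\rfloor$ differ with probability at most $|(QSv)_j|$. These numbers sum to at most $\sqrt d\,\kappa/c_0\le1/2$. So with probability at least $1/2$ the two points share a cell. Then $\fH$ takes the same value at both, and its two squared errors sum to at least $\frac12(f(x+v)-f(x))^2$. Consequently
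\[
m(x)+\sum_{w\in V}m(x+w)\ge(\underline{c}_f\kappa h)^2/16,\qquad x\in\mathcal{A}_f .
\]
Integrating over $\mathcal{A}_f$ and using the translation invariance of Lebesgue measure, we get
\[
\int m\,d\rP_X\ge\frac{\underline{c}_f^2\kappa^2}{16(2d+1)}\,\rP_X(\mathcal{A}_f)\,h^2 .
\]

\emph{The samples in one cell.} Let $x\in B_{R/2}$ and fix $H$. Since $r\le R/2$, the cell of $x$ lies in $B_R$. Its probability $q$ therefore satisfies
\[
q_0:=(c_0/(2R))^d\le nq\le nh^d/(2R)^d .
\]
Let $Z\sim\mathrm{Bin}(n,q)$ be the number of inputs in this cell. Given the inputs, $\fH(x)$ has variance $\sigma^2/Z$ whenever $Z>0$. By the Cauchy--Schwarz inequality,
\[
\E\bigl(Z^{-1}\eins_{\{Z>0\}}\bigr)\ge\frac{\mathbb{P}(Z>0)^2}{\E Z}\ge\frac{(1-e^{-q_0})^2(2R)^d}{nh^d}.
\]
Averaging over $H$ and integrating over $B_{R/2}$, which has probability $2^{-d}$, we get
\[
\int m\,d\rP_X\ge(1-e^{-q_0})^2R^d\,\frac{\sigma^2}{nh^d}.\qedhere
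\]
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The advantage of histogram transform ensembles in $C^{1,\alpha}$ rests on three properties of randomly shifted grids. The cell center is unbiased, the overlay of two grids has $O(h^{-d})$ cells, and nearby points often share a cell. The first two give the upper bound of HLLW, for any input distribution and any larger ensemble. The third, together with the variance of a cell mean, gives their lower bound. We leave open the exceptional situation of Remark~\ref{rem:loss}, and the question whether the joint fit can reach the minimax rate $n^{-2(1+\alpha)/(2(1+\alpha)+d)}$.

\end{document}
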